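# A SHORT PROOF OF GENERIC REGULARITY FOR THE AUGMENTED LAGRANGE EMBEDDING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Augmented Lagrange embedding turns a nonlinear program into a one-parametric problem $P(t)$. For programs with equality constraints only and $C^3$ data, Bouza-Allende and Guddat showed that $P(t)$ is JJT-regular for $t<1$, both for almost every choice of the embedding parameters and for generic programs. We give a short proof of these theorems. The degenerate critical points of the perturbed problems are the fibres of explicit Lipschitz maps $\mathbb R^{n+1}\to\mathbb R^{n+1}$, built from the eigenvalues of a Hessian, and the regular points of these maps are of type 3. A single use of Sard's lemma in equal dimensions therefore suffices. The argument also shows that it is enough to perturb by a linear function and a multiple of $\|x\|^2$.

**Keywords:** Augmented Lagrangian Method, JJT-regular, generalized critical points, generic set, Sard's lemma.

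**AMS Subject Classification:** 90C31, 49M30.

## 1. INTRODUCTION

Consider the problem

$$(P)\qquad \min f(x)\quad \text{s.t.}\quad h(x)=0, \tag{1}$$

with $(f,h)\in C^k(\mathbb R^n,\mathbb R^{1+m})$, $3\le k\le\infty$. An embedding method joins $P$ to a trivial problem by a family $P(t)$ and follows the critical points of that family. Path-following routines rely on the regularity introduced by Jongen, Jonker and Twilt [10], under which every generalized critical point has one of five types (JJT-regularity).

For the multiplier embedding of Dentcheva et al. [5], Bouza-Allende and Guddat [3] established two results. For fixed $P$, almost every choice of the embedding parameters gives a JJT-regular problem on $0<t<1$. For fixed parameters, so does a generic $P$. A different embedding, which admits inequality constraints, is studied in [4] and is not treated here.

The proof in [3] follows the general linear-quadratic perturbation theorem, see [14] and [8]. It splits the critical points according to the rank of the Hessian, describes each rank by an auxiliary matrix variable and a Schur complement, and applies the parametric Sard lemma to each resulting system. The remaining steps are referred to Theorems 6.18 and 6.22 of [8]. Related results for unconstrained families, also with linear and quadratic perturbations, appear in [1] and [2, Section 9].

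In this note we prove both results of [3] without rank decompositions, auxiliary systems or transversality theorems. We remove the multipliers by completing a square, which leaves a function $F(x,t)$. Then we apply Sard's lemma to the maps

$$(x,t)\mapsto\big(\mu_i,\ \nabla_xF-\mu_ix\big),$$

where $\mu_i(x,t)$ is the $i$-th eigenvalue of $\nabla_x^2F$. Surjectivity of the derivative gives two of the three conditions that define type 3, and injectivity gives the third. Only $n+1$ perturbation parameters are used.

Several ingredients are borrowed. These maps are analogues of the focal maps of a hypersurface, and applying Sard's lemma to focal points is classical [12, §6]. Recognizing folds by the derivative of an eigenvalue along its eigenvector is familiar from the study of ridges [13] and caustics [7]. The formula for that derivative is standard [11], as is the cut-off argument that leads from perturbations to genericity [9]. What we add is the use of the Lipschitz eigenvalue maps to exclude all unwanted degeneracies at once. We have not found this argument in the literature.

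Section 2 contains the definitions and the tools. In Section 3 we present the embedding and eliminate the multipliers. Section 4 gives two examples, which the proofs do not use. Section 5 contains the perturbation and genericity theorems.

## 2. PRELIMINARY ASPECTS AND NOTATIONS

All parametric problems below are unconstrained, so only types 1 and 3 of [10] can occur. Let $F(z,t)$ be a $C^3$ function of $z\in\mathbb R^N$ and a real parameter $t$. The symbols $\nabla F$, $\nabla^2F$ and $D^3F$ denote derivatives with respect to $z$. At a given point $(z,t)$ we write, for $v\in\mathbb R^N$,

$$\alpha_F(v)=D^3F[v,v,v],\qquad \beta_F(v)=v^T\partial_t\nabla F .$$

**Definition 1:** The point $(z,t)$ is a *generalized critical (g.c.) point* if $\nabla F=0$ there. A g.c. point is of

- *Type 1* if $\nabla^2F$ is non-singular;
- *Type 3* if $\ker\nabla^2F$ is a line $\mathbb Rv$, $\beta_F(v)\ne0$ and $\alpha_F(v)\neq0$.

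Any other g.c. point is called *bad*. The function $F$ is *JJT-regular on* $T\subset\mathbb R$ if it has no bad point with $t\in T$.

Points of type 3 are the quadratic turning points of the set of g.c. points.

We make two observations. First, multiplying $F$ by a smooth positive function $c(t)$ preserves the g.c. points and their types. Indeed, at a g.c. point it multiplies $\nabla^2F$, $\alpha_F$ and $\beta_F$ by $c(t)$.

Second, $(z,t)$ is a bad point if and only if

$$E_F(z,t,v):=\|\nabla F\|+\|\nabla^2F\,v\|+|\alpha_F(v)\beta_F(v)|=0\quad\text{for some unit vector } v. \tag{2}$$

For kernels of dimension at most one this is the definition. A kernel of larger dimension contains a unit vector on which the linear form $\beta_F$ vanishes.

The *strong topology* on $C^k(\mathbb R^n,\mathbb R^{1+m})$ is defined as follows. A basic neighbourhood of a map consists of the maps whose derivatives up to order $r$ differ from its own by less than $\varepsilon(x)$ at every $x$. Here $r\le k$ is finite and $\varepsilon$ is positive and continuous. A set is *generic* if it is a countable intersection of open and dense sets. Generic sets are dense [9, Ch. 2, Theorem 4.4].

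We use Weyl's inequality $|\mu_i(H)-\mu_i(H')|\le\|H-H'\|$ for the ordered eigenvalues of symmetric matrices, and the following form of Sard's lemma.

**Lemma 1:** (Sard's lemma for Lipschitz maps, cf. [6, Ch. 3]) *Let $U\subset\mathbb R^d$ be open and $\Psi:U\to\mathbb R^d$ locally Lipschitz. For almost every $y\in\mathbb R^d$, the map $\Psi$ is differentiable with invertible derivative at every point of $\Psi^{-1}(y)$.*

Indeed, the points of non-differentiability form a null set by Rademacher's theorem, and $\Psi$ maps null sets to null sets. The image of $\{\det D\Psi=0\}$ is null by the area formula.

## 3. THE EMBEDDING FOR THE MULTIPLIERS METHOD

Put $s=t/(1-t)$. The embedding $\Phi(f,h)$ of [5] and [3, (9)–(10)] is the unconstrained parametric problem in the variables $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$ with objective function

$$G(x,\lambda,t)=t\big[f(x)-\lambda^Th(x)+s^2\|h(x)\|^2\big]+(1-t)\big[q(x)-\|\lambda-\lambda_0\|^2\big],\qquad 0\le t<1. \tag{3}$$

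Here

$$q(x)=(x-x_0)^TA(x-x_0),\qquad A \text{ symmetric positive definite}. \tag{4}$$

As in Theorem 1 of [3], we also allow

$$q(x)=x^TAx-2y_0^Tx,\qquad A\text{ symmetric}. \tag{5}$$

In case (4), the only g.c. point with $t=0$ is $(x_0,\lambda_0,0)$. Its Hessian is $\operatorname{diag}(2A,-2I_m)$, so it is of type 1.

For $0<t<1$, completing the square in $\lambda$ gives

$$G=tF(x,t)-(1-t)\|u\|^2,\qquad u=\lambda-\lambda_0+\tfrac s2h(x), \tag{6}$$

where

$$F(x,t)=f(x)-\lambda_0^Th(x)+\big(s^2+\tfrac s4\big)\|h(x)\|^2+\tfrac1s\,q(x). \tag{7}$$

**Proposition 3.1** *$G$ is JJT-regular on a set $T\subset(0,1)$ if and only if $F$ is.*

**Proof:** By (6), the g.c. points of $G$ are given by $u=0$ and $\nabla F=0$. Since $u=0$ determines $\lambda$, they correspond one-to-one to those of $F$. At such a point, the Hessian of $G$ is the quadratic form

$$w=(v,\eta)\ \mapsto\ t\,v^T\nabla^2F\,v-2(1-t)\|\partial_wu\|^2,\qquad \partial_wu=\eta+\tfrac s2Dh(x)v .$$

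In the linear coordinates $(v,\partial_wu)$ this form is block diagonal. Hence its kernel consists of the $w$ with $\nabla^2F\,v=0$ and $\partial_wu=0$, and $w\mapsto v$ identifies the two kernels.

For $w$ in the kernel, both $u$ and $\partial_wu$ vanish at the point. By the product rule, the term $(1-t)\|u\|^2$ contributes nothing to $\partial_w^3G$ or to $\partial_t\partial_wG$. Thus $\alpha_G(w)=t\alpha_F(v)$ and $\beta_G(w)=t\beta_F(v)$, so corresponding points have the same type. ∎

## 4. TWO ILLUSTRATIVE EXAMPLES

The perturbations we shall use are

$$p_{a,b}(x)=\tfrac a2\|x\|^2+b^Tx,\qquad (a,b)\in\mathbb R\times\mathbb R^n .$$

The first example shows the mechanism of the proof. Take $n=m=1$, $f=x^4/4$, $h=x$, $A=1$ and $x_0=\lambda_0=0$. Then $F=x^4/4+\gamma(t)x^2$ with $\gamma=s^2+s/4+1/s$. The point $(x,t)$ is a degenerate g.c. point of $F-p_{a,b}$ exactly when

$$(a,b)=\Psi(x,t):=\big(3x^2+2\gamma(t),\,-2x^3\big).$$

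We find $\det D\Psi=12x^2\gamma'(t)=\alpha_F(1)\beta_F(1)$. So $F-p_{a,b}$ has a bad point precisely when $(a,b)$ is a critical value of $\Psi$. These values form a half-line and a cusp curve.

The second example shows that, for a general family, the parameter $a$ is needed. Let $F=x^4/4+tx$. For every $b\in(0,1)$, the function $F-bx$ has the bad point $(x,t)=(0,b)$.

## 5. MAIN RESULTS

The following lemma is the core of the proof.

**Lemma 2** [Perturbation Lemma]: *Let $F\in C^3(\mathbb R^n\times(0,1),\mathbb R)$. For almost every $(a,b)\in\mathbb R^{n+1}$, the function $F-p_{a,b}$ is JJT-regular on $(0,1)$.*

**Proof:** Let $g=\nabla F$ and $H=\nabla^2F$, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H$. Since $H$ is $C^1$, Weyl's inequality shows that the maps

$$\Psi_i:\mathbb R^n\times(0,1)\to\mathbb R^{n+1},\qquad \Psi_i(x,t)=\big(\mu_i(x,t),\ g(x,t)-\mu_i(x,t)\,x\big),$$

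are locally Lipschitz. Almost every $(a,b)$ satisfies the conclusion of Lemma 1 for all of $\Psi_1,\dots,\Psi_n$. Fix such a pair. Note that subtracting $p_{a,b}$ changes neither $\alpha_F$ nor $\beta_F$.

Let $(x,t)$ be a g.c. point of $F-p_{a,b}$ that is not of type 1. Then $g-ax=b$, and the Hessian $K=H(x,t)-aI_n$ is singular. This means that $\Psi_i(x,t)=(a,b)$ for some $i$. Hence $\mu_i$ is differentiable at $(x,t)$, and

$$D\Psi_i(\xi,\tau)=\big(D\mu_i(\xi,\tau),\ K\xi+\tau\,\partial_tg-D\mu_i(\xi,\tau)\,x\big)$$

is invertible. Adding $x$ times the first component to the second, we see that

$$L(\xi,\tau)=\big(D\mu_i(\xi,\tau),\ K\xi+\tau\,\partial_tg\big)$$

is invertible too.

*$L$ is onto.* A vector $v\in\ker K$ with $\beta_F(v)=v^T\partial_tg=0$ is orthogonal to every $K\xi+\tau\,\partial_tg$, so it is zero. Thus the linear form $\beta_F$ is injective on $\ker K$. Consequently $\ker K=\mathbb Rv$ for a unit vector $v$, and $\beta_F(v)\ne0$.

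*$L$ is one-to-one.* Since $L(v,0)=(D\mu_i(v,0),0)$, we have $D\mu_i(v,0)\neq0$.

It remains to check the standard identity $D\mu_i(v,0)=\alpha_F(v)$. Let $v_r$ be a unit eigenvector of $H(x+rv,t)$ for $\mu_i(x+rv,t)$, with $v^Tv_r\ge0$. As $r\to0$, every limit point of $v_r$ is a unit vector of $\ker K$, so $v_r\to v$. By the symmetry of $H$,

$$\big(\mu_i(x+rv,t)-a\big)\,v^Tv_r=v^T\big(H(x+rv,t)-H(x,t)\big)v_r .$$

Dividing by $r$ and letting $r\to0$ gives the identity. So $\alpha_F(v)\ne0$, and $(x,t)$ is of type 3. ∎

We now return to the embedding. Parts (b) and (c) below correspond to Theorem 1 and Lemma 2 of [3], and part (a) sharpens both.

**Theorem 1** *Fix $(f,h)\in C^3(\mathbb R^n,\mathbb R^{1+m})$ and $\lambda_0\in\mathbb R^m$, and let $q$ be as in (4) or (5). Problem (3) is JJT-regular on $(0,1)$ in each of the following cases:*

*(a) $f$ is replaced by $f-p_{a,b}$, or $q$ is replaced by $q-p_{a,b}$, for almost every $(a,b)\in\mathbb R^{n+1}$;*

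*(b) $q$ is given by (5), for almost every $(A,y_0)$;*

*(c) $(f,h)$ is replaced by $(f+x^TBx+b^Tx,\ h+Cx+d)$, for almost every $(B,b,C,d)$ with $B$ symmetric.*

**Proof:** (a) By (7), the first replacement turns $F$ into $F-p_{a,b}$, and the second turns $sF$ into $sF-p_{a,b}$. The positive factor $s$ does not affect regularity, so Lemma 2 and Proposition 3.1 apply.

(b), (c) By (2), the exceptional parameters form the projection of the zero set of $E_F$, regarded as a continuous function of $(x,t,v)$ and the parameters. This projection is $\sigma$-compact, hence measurable. The perturbations $p_{a,b}$ form an $(n+1)$-dimensional subspace of the parameter space. By (a), the exceptional set meets every translate of this subspace in a null set. Fubini's theorem concludes the proof. ∎

**Corollary 5.1** *Fix $(f,h)\in C^3(\mathbb R^n,\mathbb R^{1+m})$ and $\lambda_0$. For almost every $(A,x_0)$ with $A$ positive definite, the embedding (3)–(4) is JJT-regular on $[0,1)$.*

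**Proof:** Up to a constant, (4) is (5) with $y_0=Ax_0$. The map $(A,x_0)\mapsto(A,Ax_0)$ is a diffeomorphism of the open set where $A$ is positive definite, so preimages of null sets are null. Theorem 1(b) gives regularity on $(0,1)$, and $t=0$ was treated in Section 3. ∎

Next we fix the parameters and let the program vary. This gives Theorem 2 of [3].

**Theorem 2** *Fix $x_0$, $\lambda_0$, a positive definite $A$, and $3\le k\le\infty$. The set*

$$I=\{(f,h)\in C^k(\mathbb R^n,\mathbb R^{1+m}):\ \Phi(f,h)\text{ is JJT-regular on }[0,1)\}$$

*is generic in the strong topology. Moreover, for each compact $T\subset(0,1)$, the pairs $(f,h)$ for which $\Phi(f,h)$ is JJT-regular on $T$ form an open and dense set.*

**Proof:** For closed $X\subset\mathbb R^n$ and compact $T\subset(0,1)$, let $I(X,T)$ be the set of pairs $(f,h)$ for which the function (7) has no bad point in $X\times T$.

First step: **Density, for compact $X$.** Take a smooth function $\chi$ with compact support that equals $1$ near $X$. By Lemma 2, there are arbitrarily small $(a,b)$ for which $F-p_{a,b}$ has no bad point. For these, $(f-\chi p_{a,b},h)\in I(X,T)$. As the support of $\chi$ is compact, these pairs tend to $(f,h)$ in the strong topology when $(a,b)\to0$.

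Second step: **Openness.** Let $J(x)$ be the list of derivatives of $(f,h)$ at $x$ of orders $0$ to $3$. By (7), $E_F(x,t,v)=e(x,J(x),t,v)$ for a continuous function $e$ that does not depend on $(f,h)$. Since $T$ and the unit sphere are compact, the set

$$Z=\{(x,J):\ x\in X,\ e(x,J,t,v)=0\text{ for some }t\in T,\ \|v\|=1\}$$

is closed. By (2), $(f,h)\in I(X,T)$ if and only if $(x,J(x))\notin Z$ for all $x$. In that case $\varepsilon(x)=\min\{1,\operatorname{dist}((x,J(x)),Z)\}$ is positive and continuous. Every pair whose list of derivatives is within $\varepsilon(x)$ of $J(x)$ at each $x$ also avoids $Z$. So $I(X,T)$ is open.

Finally, the g.c. point at $t=0$ is always of type 1, and Proposition 3.1 gives

$$I=\bigcap_{j\ge2}I\Big(\{\|x\|\le j\},\ \big[\tfrac1j,1-\tfrac1j\big]\Big).$$

Hence $I$ is generic, and in particular dense. The open set $I(\mathbb R^n,T)$ contains $I$, so it is dense as well. By Proposition 3.1, it is the set in the last assertion. ∎

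## 6. CONCLUSIONS

We have proved the perturbation and genericity theorems of [3] under their original hypotheses: equality constraints only, data of class at least $C^3$, and $t<1$. Both follow from Lemma 2, whose proof uses Sard's lemma in equal dimensions and linear algebra. The proof also shows that regularity can be reached without perturbing the constraints, by changing either $f$ or $q$ by a linear function and a multiple of $\|x\|^2$.

The argument uses the fact that the embedded problem is unconstrained. It does not cover constrained parametric problems, where types 2, 4 and 5 may appear.

## REFERENCES

[1] Agostiniani, V., Rossi, R., and Savaré, G., "On the transversality conditions and their genericity", *Rendiconti del Circolo Matematico di Palermo*, 64 (2015) 101–116.

[2] Agostiniani, V., Rossi, R., and Savaré, G., "Singularly perturbed gradient flows and evolution of critical points in infinite dimensions", arXiv:2603.17458, 2026.

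[3] Bouza-Allende, G., and Guddat, J., "A note on embeddings for the augmented Lagrange method", *Yugoslav Journal of Operations Research*, 20 (2) (2010) 183–196.

[4] Bouza Allende, G., and Guddat, J., "A new regular multiplier embedding", *Kybernetika*, 49 (2) (2013) 236–257.

[5] Dentcheva, D., Gollmer, R., Guddat, J., and Rückmann, J.-J., "Pathfollowing methods in nonlinear optimization II: multiplier embedding", *ZOR*, 41 (1995) 127–152.

[6] Evans, L.C., and Gariepy, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] Feldbrugge, J., van de Weygaert, R., Hidding, J., and Feldbrugge, J., "Caustic skeleton & cosmic web", arXiv:1703.09598, 2017.

[8] Gómez, W., Guddat, J., Jongen, H.Th., Rückmann, J.-J., and Solano, C., *Curvas críticas y saltos en la optimización no lineal*, EMIS monographs, 2000.

[9] Hirsch, M., *Differential Topology*, Springer, New York, 1976.

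[10] Jongen, H.Th., Jonker, P., and Twilt, F., "Critical sets in parametric optimization", *Mathematical Programming*, 34 (3) (1986) 333–353.

[11] Kato, T., *Perturbation Theory for Linear Operators*, Springer, Berlin, 1966.

[12] Milnor, J., *Morse Theory*, Princeton University Press, Princeton, 1963.

[13] Porteous, I.R., "The normal singularities of a submanifold", *Journal of Differential Geometry*, 5 (1971) 543–564.

[14] Rückmann, J.-J., and Tammer, K., "On linear-quadratic perturbations in one-parametric non-linear optimization", *Systems Science*, 18 (1) (1992) 37–48.
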